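# AN EXACT LAW OF THE ITERATED LOGARITHM FOR QUASI-LIKELIHOOD RATIOS, AND MODEL SELECTION IN NON-REGULAR FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two families of densities are fitted to i.i.d. observations. They are equally close to the true distribution, which need belong to neither. We show that the almost sure upper envelope of their average log-likelihood ratio is the maximum of its population version over a slightly truncated Kullback–Leibler ball of radius $n^{-1}\log\log n$. The error is of smaller order than the fluctuation scale of the families. We assume a second-moment envelope and a local maximal inequality, but no smoothness, identifiability or nonsingular information matrix. To the same accuracy, this maximum is the critical penalty for strongly consistent selection and a detection limit for all strongly consistent rules. Explicit constants follow for jump and cube-root problems. For a finite list of families of finite local Hellinger dimension, one of which is correct, every Hannan–Quinn constant above 2 is shown to suffice.

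*AMS subject classification:* Primary 62F12; secondary 60F15.

*Key words and phrases:* Hannan–Quinn criterion, law of the iterated logarithm, misspecification, non-regular model, strong consistency.

## 1. INTRODUCTION

An information criterion is strongly consistent when its penalty eventually exceeds the likelihood that a redundant model gains by chance. Hannan and Quinn (1979) found the critical penalty $2\log\log n$ for autoregressions. Nishii (1987) proved that the gain is $O(\log\log n)$ for smooth families with nonsingular information, even when the true density lies outside the family. He also remarked, without proof, that this order should persist in non-regular cases where the estimate converges faster. We ask for the exact size of the gain when regularity and correct specification are both given up.

Sin and White (1996) gave sufficient penalties for regular non-nested families. Nguyen (2023) and Mendes (2026) treat broader classes, with consistency in probability. The closest work is that of Gassiat and van Handel (2013), on correctly specified families of positive densities. Under a local entropy condition they bound the gain by $\log\log n$ times an unspecified multiple of the dimension. They obtain sharp variational bounds when the normalized scores have a finite entropy integral and an envelope with more than two moments, which excludes moving jumps.

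Our main theorem is a functional law in the manner of Strassen (1964). Arcones (1994, 1997) proved such laws, with limit sets of Gaussian type, for M-estimators and triangular arrays. Deheuvels and Mason (1990) found a limit set of entropy type for the uniform empirical process on intervals containing about $\log\log n$ points. Ram and Ramdas (2026) treat a Kullback–Leibler statistic for a mean. Both Gaussian and entropy-type behavior occur in non-regular likelihoods. We describe them by a single ball, without assuming that a limiting process exists.

Section 2 states the limit theorems and evaluates their constants. Section 3 applies them to model selection, and Section 4 discusses their scope. The proofs are in Section 5.

## 2. OBSERVATIONS AND NON-REGULAR FAMILIES

Let $X_1,X_2,\dots$ be i.i.d. in a Euclidean space, with law $P$ and density $g$, and let $P_n$ be the empirical distribution. Write $Qh=\int h\,dQ$ and $\|h\|=(Ph^2)^{1/2}$. For a probability measure $Q$ put $I(Q)=Q\log(dQ/dP)$, with $I(Q)=\infty$ unless $Q\ll P$. Throughout,
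$$r_n=n^{-1}\log\log n,\qquad n\ge16 .$$
For measurability, every family is assumed to have a countable subfamily of which each member is a pointwise limit.

Let $\mathcal M$ be a family of densities. Let $f_*\in\mathcal M$ be quasi-true, that is, closest to $g$ in Kullback–Leibler information. It need not be unique. Put
$$\mathcal U=\{\log(f/f_*):f\in\mathcal M\},\qquad K(u)=-Pu\ge0,\qquad \Gamma_n=n\sup_{u\in\mathcal U}P_nu .$$

**ASSUMPTION A1.** We have $\sup_{\mathcal U}\|u\|<\infty$. There are a constant $B\ge0$ and a function $H\ge0$ with $PH^2<\infty$ such that, on a set of probability one,
$$|u(x)|\le B+\|u\|H(x)\qquad\text{for all }u\in\mathcal U .$$

We take that set as the sample space. The term $B$ allows jumps. Define the *fluctuation scale* $t_n$ as the smallest $t\ge r_n$ such that
$$r_nPu^2\le t\{t+K(u)\}\qquad\text{for all }u\in\mathcal U. \tag{2.1}$$
Thus $r_n\le t_n=O(r_n^{1/2})$. For a signed measure $\mu$ put
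$$\|\mu\|_n=\sup_{u\in\mathcal U}\frac{|\mu u|}{t_n+K(u)} .$$

**ASSUMPTION A2.** $e_n:=E\|P_n-P\|_n\to0$.

*Remark on A2.* A bracket of width $\delta$ is a set $\{h:h_1\le h\le h_2\}$ with $\|h_2-h_1\|\le\delta$. By Lemma 5, A2 holds if the family is finite-dimensional in the following sense: for some $C,D$, all $\delta>0$ and all $0<\varepsilon\le1$,
$$\{u\in\mathcal U:\|u\|\le\delta\}\ \text{ is covered by }(C/\varepsilon)^D\text{ brackets of width }\varepsilon\delta. \tag{2.2}$$
This places no restriction on the shape of $K$. Nishii's regularity conditions give (2.2), and A1 with $B=0$, on a small ball about the quasi-true parameter.

Let $E_n=\{H\le r_n^{-1/2}\}$ and
$$\mathcal B_n(a)=\{Q: I(Q)\le ar_n,\ Q(E_n)=1\},\qquad \mathcal B_n=\mathcal B_n(1).$$
If $\mathcal U$ is uniformly bounded we may take $H=0$, and $\mathcal B_n$ is then the full Kullback–Leibler ball.

**THEOREM 1.** *Assume A1 and A2. Then*

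(i) $\ \inf_{Q\in\mathcal B_n}\|P_n-Q\|_n\to0$ *a.s.;*

(ii) $\ \liminf_n\|P_n-Q_n\|_n=0$ *a.s., for each nonrandom sequence* $Q_n\in\mathcal B_n$.

The proof applies to any class $\mathcal U$ with $Pu\le0$ that satisfies A1 and A2, whether or not its members are log-density ratios.

Now let $\mathcal M=\mathcal M_1\cup\mathcal M_2$, with corresponding classes $\mathcal U_1,\mathcal U_2$. The families may be nested, overlapping or separate. Call them *tied* if $\inf_{\mathcal U_1}K=\inf_{\mathcal U_2}K=0$. Put
$$\Delta(Q)=\sup_{\mathcal U_2}Qu-\sup_{\mathcal U_1}Qu,\qquad \lambda_n=n\Delta(P_n),\qquad \omega_n=\sup_{Q\in\mathcal B_n}\Delta(Q). \tag{2.3}$$
Then $\lambda_n$ is the log-likelihood ratio of the two families, and $\Delta(Q)$ is the amount by which $\mathcal M_2$ is closer to $Q$ than $\mathcal M_1$ is.

**THEOREM 2.** *If $\mathcal M_1,\mathcal M_2$ are tied and their union satisfies A1 and A2, then $\omega_n=O(t_n)$ and*
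$$\limsup_{n\to\infty}\frac{\lambda_n-n\omega_n}{nt_n}=0\quad a.s.$$
*In particular, $\limsup\lambda_n/(n\omega_n)=1$ a.s. if $\liminf\omega_n/t_n>0$.*

With $\mathcal M_1=\{f_*\}$ and $\mathcal M_2=\mathcal M$ we have $\lambda_n=\Gamma_n$. The next two theorems give explicit constants for this case.

For the first we drop A1 and A2, and allow members of $\mathcal M$ to vanish where $g$ does not. Suppose $f_*>0$ $P$-a.s. Fix $\eta_0>0$ and put
$$s_f=(f/f_*)^{\eta_0/2},\qquad d(f)^2=2(1-Ps_f).$$

**ASSUMPTION A3.** (a) $Ps_f^2\le1$ for all $f\in\mathcal M$.

(b) For some $C,D$, all $\delta>0$ and all $0<\varepsilon\le1$, the class $\{s_f:d(f)\le\delta\}$ is covered by $(C/\varepsilon)^D$ brackets of width $\varepsilon\delta$.

Part (a) is the central condition of van Erven et al. (2015). If $f_*=g$ it holds with $\eta_0=1$. In that case $d$ is the Hellinger distance from $g$, and (b) is the entropy condition of Gassiat and van Handel.

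**THEOREM 3.** *Assume A3.*

(i) *For every $\varepsilon>0$ there is $c>0$ such that, a.s., for all large $n$ and all $f\in\mathcal M$,*
$$\eta_0\sum_{i\le n}\log\frac{f(X_i)}{f_*(X_i)}\le(1+\varepsilon)\log\log n-c\,n\,d(f)^2 .$$

(ii) *Suppose also that the ratios $f/f_*$ are uniformly bounded above. Put*
$$\eta(f)=\sup\{\eta>0:P(f/f_*)^\eta\le1\},\qquad \eta_*=\lim_{\delta\downarrow0}\ \inf_{d(f)<\delta}\eta(f).$$
*Then*
$$\limsup_{n\to\infty}\frac{\Gamma_n}{\log\log n}\le\frac1{\eta_*}\quad a.s.$$
*Equality holds if, for some $c>0$ and each small $\delta$, there is $f_\delta\in\mathcal M$ with $c\delta\le d(f_\delta)\le\delta$, and $\eta(f_\delta)\to\eta_*$ as $\delta\downarrow0$.*

Under A3 this establishes the order anticipated by Nishii. For a correct family the constant is at most 1, whatever the dimension or the type of singularity.

**THEOREM 4.** *Assume A1 and A2, and suppose*
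$$\sigma^2(t):=\sup\{Pu^2:K(u)\le t\}\sim vt^\beta\qquad(t\downarrow0),$$
*where $v>0$ and either $0\le\beta<1$, or $\beta=1$ and $B=0$. Then, with $0^0=1$,*
$$\limsup_{n\to\infty}\frac{\Gamma_n}{n\,r_n^{1/(2-\beta)}}=\Big(1-\frac\beta2\Big)\Big(\frac\beta2\Big)^{\beta/(2-\beta)}(2v)^{1/(2-\beta)}\quad a.s.$$

In the regular case $\beta=1$. The constant $v/2$ is then the largest eigenvalue of $W^{-1}V$, where $V$ is the covariance of the score and $W$ the Hessian of $K$.

**EXAMPLE.** Let $X=(Z,Y)$, with $Z$ uniform on $[-1,1]$ and $Y=\pm1$. Fix $q\in(1/2,1)$ and put $\alpha=\log\{q/(1-q)\}$. Under $f_\theta$, $|\theta|\le1$, the conditional probability of $Y=1$ is $q$ for $Z>\theta$ and $1-q$ otherwise. Suppose that under $g$ the function $m(z)=E(Y\mid Z=z)$ is odd and is positive for $z>0$. Then $f_*=f_0$, and for $\theta>0$
$$u_\theta=-\alpha y\,1\{0<z\le\theta\},$$
with a symmetric formula for $\theta<0$. Both A1 and (2.2) hold.

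(a) Let $m(z)=2p-1$ for $z>0$, where $1/2<p<1$. Then
$$Pe^{\eta u_\theta}=1+\tfrac12|\theta|\{pe^{-\eta\alpha}+(1-p)e^{\eta\alpha}-1\}.$$
Theorem 3 applies with $\eta_0=\eta_*=\alpha^{-1}\log\{p/(1-p)\}$, and
$$\limsup\frac{\Gamma_n}{\log\log n}=\frac{\log\{q/(1-q)\}}{\log\{p/(1-p)\}}\quad a.s.$$
The regular formula $v/2=\alpha/(4p-2)$ is strictly larger. So the condition $B=0$ cannot be omitted from Theorem 4.

(b) Let $m(z)=z$. Then $K(u_\theta)=\alpha\theta^2/4$ and $Pu_\theta^2=\alpha^2|\theta|/2$. Theorem 4 with $\beta=1/2$ gives
$$\limsup\frac{\Gamma_n}{n^{1/3}(\log\log n)^{2/3}}=\frac{3\alpha}4\quad a.s.$$

## 3. MODEL SELECTION

Consider families $\mathcal M_1,\dots,\mathcal M_k$ with $p_1,\dots,p_k$ parameters, and the criterion
$$IC(j)=-2\sup_{f\in\mathcal M_j}\sum_{i\le n}\log f(X_i)+c_np_j,\qquad c_n=o(n). \tag{3.1}$$
Suppose $\mathcal M_1$ contains a density $f_*$ that is quasi-true in the union of all the families. The criterion is *strongly consistent* if, a.s., $j=1$ is its unique minimizer for all large $n$.

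**THEOREM 5.** *Let each $\mathcal M_1\cup\mathcal M_j$ satisfy A1 and A2. For each $j\ne1$ tied with $\mathcal M_1$, suppose $p_j>p_1$. Define $t_{nj},\omega_{nj}$ for that pair by (2.1) and (2.3), and put*
$$D_{nj}=\frac{(p_j-p_1)c_n-2n\omega_{nj}}{nt_{nj}} .$$
*If $\liminf D_{nj}>0$ for every tied $j\neq1$, then (3.1) is strongly consistent. If $\limsup D_{nj}<0$ for some tied $j$, then a.s. $IC(j)<IC(1)$ infinitely often.*

In the Example, take $\mathcal M_1=\{f_0\}$ and $p_2-p_1=1$. In case (a) the critical penalty is $2\eta_*^{-1}\log\log n$, and its coefficient is unbounded as $p\downarrow1/2$. In case (b) it is $\frac32\alpha n^{1/3}(\log\log n)^{2/3}$, so BIC is not strongly consistent.

The same quantity $\omega_n$ limits every procedure. A *rule* is any sequence of measurable choices between two families, the $n$th based on $X_1,\dots,X_n$.

**THEOREM 6.** *Assume the conditions of Theorem 2, and let $\delta>0$.*

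(i) *There are $Q_n\in\mathcal B_n$, with $\Delta(Q_n)\ge\omega_n-\delta t_n$ for large $n$, having the following property. No rule that eventually chooses $\mathcal M_1$ a.s. under $P$ can choose $\mathcal M_2$ with probability tending to one under samples of size $n$ from $Q_n$.*

(ii) *The rule that chooses $\mathcal M_2$ when $\lambda_n>n(\omega_n+\delta t_n)$ eventually chooses $\mathcal M_1$ a.s. under $P$. For each fixed $a$, it chooses $\mathcal M_2$ with probability tending to one under any $Q_n\in\mathcal B_n(a)$ with $\Delta(Q_n)\ge\omega_n+2\delta t_n$.*

When one family is correct, a sufficient penalty can be given without knowing $g$.

**THEOREM 7.** *Let $g\in\mathcal M_1$, and let $\bigcup_j\mathcal M_j$ satisfy A3(b) with $f_*=g$ and $\eta_0=1$. Suppose every other family either has $p_j>p_1$ or lies at positive Hellinger distance from $g$. If*
$$\liminf c_n/\log\log n>2,$$
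*then (3.1) is strongly consistent. The number 2 cannot be lowered.*

## 4. DISCUSSION

Non-regularity and misspecification act differently. In a correct finite-dimensional family, jumps, cusps and moving supports never raise the Hannan–Quinn constant. In a regular incorrect family the constant depends only on $V$ and $W$. When both defects are present, the constant can depend on the whole distribution of the log-likelihood ratio, and the order can become a power of $n$.

The results have limits. They concern i.i.d. observations and a finite list of families, whereas Gassiat and van Handel allow an unbounded list. Moving supports are covered by Theorems 3 and 7 only. If the two families cancel so closely that $\omega_n=o(t_n)$, Theorem 2 does not identify the smaller order of $\lambda_n$. Finally, under misspecification $\omega_n$ depends on $g$, and we have not given an estimate of it.

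## 5. APPENDIX

Constants $C,c>0$ may change from line to line. For a class $\mathcal F$ write $\|\mu\|_{\mathcal F}=\sup_{h\in\mathcal F}|\mu h|$. We use the entropy inequality $Qh\le I(Q)+\log Pe^h$. For $|h|\le A$ and $L>0$ it implies
$$Qh-Ph\le I(Q)/L+Le^{2LA}Ph^2 . \tag{5.1}$$

The first three lemmas are tools, proved here for completeness. Lemma 1 uses a rejection coupling, as in Haghtalab, Roughgarden and Shetty (2021). Lemma 2 applies the representation method of Dupuis and Ellis (1997) to a divergence of the kind studied by Dupuis and Mao (2022). Related inequalities are due to Augeri (2019) and Bahmani (2022). Lemma 3 is a change-of-measure argument in the spirit of Farrell (1964).

**LEMMA 1.** *Let $\mathcal F$ have a $P$-integrable envelope, and let $M>1$. If the conditional law $Q_i$ of $Y_i$ given $Y_1,\dots,Y_{i-1}$ satisfies $Q_i\le MP$ for each $i$, then*
$$E\Big\|\sum_{i\le n}(\delta_{Y_i}-Q_i)\Big\|_{\mathcal F}\le Mn\,E\|P_n-P\|_{\mathcal F}.$$

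*Proof.* Use fresh randomness at each step. With probability $1/M$ put $X_i'=Y_i$, and otherwise draw $X_i'$ from $(MP-Q_i)/(M-1)$. Given the past, $X_i'$ has law $P$, so the $X_i'$ are i.i.d. Also
$$E(\delta_{X_i'}-P\mid Y_1,\dots,Y_n)=(\delta_{Y_i}-Q_i)/M .$$
Apply Jensen's inequality. ∎

**LEMMA 2.** *Let $|h|\le A$ for all $h\in\mathcal F$, where $A>0$. Put $M=e^{2A}$ and $J(\mu)=\inf\{I(Q)+\|\mu-Q\|_{\mathcal F}:Q\le MP\}$. Then for $x>0$,*
$$\Pr\Big\{\sup_{m\ge n}J(P_m)>x/n+M\,E\|P_n-P\|_{\mathcal F}\Big\}\le e^{-x}.$$

*Proof.* On probability measures $J$ is bounded, convex and 1-Lipschitz for $\|\cdot\|_{\mathcal F}$. The infimum may be restricted to a countable $L^1(P)$-dense set of densities, so $Z=nJ(P_n)$ is measurable. Changing one observation changes $Z$ by at most $2A$.

Let $Y=(Y_1,\dots,Y_n)$ have density $e^Z/Ee^Z$ with respect to $P^n$. Any two values of a conditional density $dQ_i/dP$ have ratio at most $M$, so $Q_i\le MP$. The chain rule for relative entropy gives
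$$\log Ee^{Z}=EZ(Y)-\sum_iEI(Q_i).$$
Take $Q=n^{-1}\sum Q_i$ in the definition of $J$. By convexity of $I$,
$$Z(Y)\le\sum_iI(Q_i)+\Big\|\sum_i(\delta_{Y_i}-Q_i)\Big\|_{\mathcal F}.$$
Lemma 1 now yields $\log Ee^Z\le MnE\|P_n-P\|_{\mathcal F}$.

Since $P_{m+1}$ is the average of its leave-one-out versions, $\exp\{nJ(P_m)\}$, $m\ge n$, is a reversed submartingale for the symmetric σ-fields. Doob's inequality completes the proof. ∎

**LEMMA 3.** *Let $n_k$ increase, with $n_{k-1}r_{n_k}\to0$ and $\log\log n_k\sim\log k$; for instance $n_k=k!$. Let $I(Q_k)\le(1-\varepsilon)r_{n_k}$, where $0<\varepsilon<1$. Let $A_k$ depend on the first $n_k$ observations, with $Q_k^{n_k}(A_k)\to1$. Then $\Pr(A_k\text{ i.o.})>0$ under $P$. If each $A_k$ is symmetric in those observations, this probability is one.*

*Proof.* Write $n=n_k$, $m=n_{k-1}$ and $T=\sum_{m<i\le n}\log(dQ_k/dP)(X_i)$. Under $Q_k$ we have $ET\le(1-\varepsilon)\log\log n$ and $ET^-\le Ee^{-T}\le1$. By Markov's inequality, the event $G_k=\{T\le(1-\varepsilon/2)\log\log n\}$ satisfies
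$$\liminf Q_k^n(A_k\cap G_k)\ge\varepsilon/2 .$$

Let $\pi_k(X_1,\dots,X_m)$ be the probability of $A_k\cap G_k$ when the remaining $n-m$ observations are drawn from $Q_k$. Since $mI(Q_k)\to0$, the total variation distance between $Q_k^m$ and $P^m$ tends to zero. Hence $\liminf E\pi_k\ge\varepsilon/2$ under $P$. Changing measure, for large $k$,
$$\Pr(A_k\mid X_1,\dots,X_m)\ge(\log n)^{-(1-\varepsilon/2)}\pi_k\ge\pi_k/k .$$

The averages $\sum_{k\le N}k^{-1}\pi_k/\sum_{k\le N}k^{-1}$ lie in $[0,1]$, and their means have lower limit at least $\varepsilon/2$. They tend to zero wherever $\sum\pi_k/k<\infty$. So this series diverges with probability at least $\varepsilon/2$. Lévy's conditional Borel–Cantelli lemma gives the first claim, and the Hewitt–Savage law gives the second. ∎

Under A1 put $b=B+1$ and $\tau_n=P(H^21_{E_n^c})$. Then $\tau_n\to0$ and $P(E_n^c)\le r_n\tau_n$. By A1 and (2.1), the function $w=u/[t_n\{t_n+K(u)\}]^{1/2}$ satisfies
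$$Pw^2\le r_n^{-1},\qquad |w|\le b/r_n\ \text{ on }E_n,\qquad |w|\le bHr_n^{-1/2}\le bH^2\ \text{ off }E_n. \tag{5.2}$$
The same bounds hold for $u/\{t_n+K(u)\}$, which is smaller in absolute value.

**LEMMA 4.** *Assume A1 and A2, and fix $a>0$ and $M>1$. Statements* (a)–(c) *hold for all large $n$, with constants $C$ that do not depend on $M$.*

(a) *If $I(Q)\le ar_n$, and either $Q(E_n)=1$ or $Q\le MP$, then $|Qu-Pu|\le C[t_n\{t_n+K(u)\}]^{1/2}$ for all $u$. In particular $\|Q-P\|_n\le C$.*

(b) *If $Q\in\mathcal B_n(a)$ and $\|\mu-Q\|_n\le1/2$, then*
$$\mu u\le Ct_n-K(u)/4\qquad\text{for all }u\in\mathcal U. \tag{5.3}$$
*For tied families, moreover, $|\Delta(Q)|\le Ct_n$ and $|\Delta(\mu)-\Delta(Q)|\le Ct_n\|\mu-Q\|_n$.*

(c) *If $a<1$, $I(Q)\le ar_n$ and $Q\le MP$, then $Q^\circ=Q(\cdot\mid E_n)$ lies in $\mathcal B_n$, and $\|Q-Q^\circ\|_n\le2Mb\tau_n$.*

(d) *$\sup_{Q\in\mathcal B_n(a)}E_Q\|P_n-Q\|_n\to0$, where $E_Q$ refers to sampling from $Q$.*

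*Proof.* (a) Apply (5.1) with $L=1$ and $h=\pm r_nw1_{E_n}$. This gives $|(Q-P)(w1_{E_n})|\le a+e^{2b}$. By (5.2), the set $E_n^c$ contributes at most $(M+1)b\tau_n$.

(b) By (a), for $\rho=Q$ and for $\rho=\mu$,
$$|\rho u+K(u)|\le C[t_n\{t_n+K(u)\}]^{1/2}+\{t_n+K(u)\}/2 .$$
This gives (5.3) for both measures. For tied families it also gives $\sup_{\mathcal U_i}\rho u\ge-Ct_n$. Hence these suprema are $O(t_n)$ and can be restricted to $K(u)\le C't_n$. On that set $|\mu u-Qu|\le(1+C')t_n\|\mu-Q\|_n$.

(c) We have $Q-Q^\circ=Q|_{E_n^c}-Q(E_n^c)Q^\circ$. By (5.2), each term has seminorm at most $Mb\tau_n$. Put $q=dQ/dP$ and $\phi(y)=y\log y-y+1\ge0$. Then
$$Q(E_n)I(Q^\circ)\le P\phi(q1_{E_n})\le I(Q)+P(E_n^c)\le(a+\tau_n)r_n ,$$
and $Q(E_n)\ge1-Mr_n\tau_n$.

(d) Fix $L>e$. Since $\phi(y)\ge y(\log L-1)$ for $y>L$, we have
$$\zeta:=Q(q>L)\le ar_n/(\log L-1).$$
For large $n$, the measure $\tilde Q=Q(\cdot\mid q\le L)$ satisfies $\tilde Q\le2LP$. Couple samples from $Q$ and $\tilde Q$ so that each pair differs with probability $\zeta$. By (5.2) and Lemma 1,
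$$E_Q\|P_n-Q\|_n\le E_{\tilde Q}\|P_n-\tilde Q\|_n+\frac{4b\zeta}{r_n}\le2Le_n+\frac{4ab}{\log L-1}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

**LEMMA 5.** *Put $\delta_{nj}=t_n(2^{j+1}/r_n)^{1/2}$. Suppose that for all $n$, all $j\ge0$ and all $0<\varepsilon\le1$, the class $\{u:K(u)\le2^jt_n\}$ is covered by $(C/\varepsilon)^D$ brackets of width $\varepsilon\delta_{nj}$. Then A2 holds. In particular, (2.2) implies A2.*

*Proof.* By (2.1), members of this class have $\|u\|\le\delta_{nj}$, so (2.2) implies the hypothesis. The brackets with $\varepsilon=1$ provide an envelope $F$ with $\|F\|\le C\delta_{nj}$.

Let $N(y)$ be the number of brackets of width $y$ needed to cover the class. Theorem 2.14.2 of van der Vaart and Wellner (1996) bounds the outer mean of $\sup|P_nu-Pu|$ over the class by
$$Cn^{-1/2}\int_0^{\|F\|}\{1+\log N(y)\}^{1/2}dy\le Cn^{-1/2}\delta_{nj}.$$
Summing over dyadic ranges of $K$ gives
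$$e_n\le C\sum_{j\ge0}\frac{\delta_{nj}}{n^{1/2}2^jt_n}\le C(\log\log n)^{-1/2}.\qquad∎$$

*Proof of Theorem 1.* (i) Fix $\gamma\in(1,2)$ and $T>0$, and put $n_k=\lceil\gamma^k\rceil$. Consider $n=n_k\le m<n_{k+1}$. Then $r_m\le r_n\le\gamma r_m$. By (2.1), $t_n\le(r_n/r_m)t_m$, and so $\|\cdot\|_m\le\gamma\|\cdot\|_n$.

Apply Lemma 2 with $x=\gamma\log\log n$ to
$$\mathcal F=\Big\{\frac{Tr_n\,u1_{E_n}}{t_n+K(u)}:u\in\mathcal U\Big\}.$$
By (5.2) we may take $M=e^{2Tb}$, and
$$E\|P_n-P\|_{\mathcal F}\le Tr_n(e_n+2b\tau_n)=o(r_n).$$
The bounds $(\log n_k)^{-\gamma}$ are summable. So a.s., for all large $k$ and every $m$ in the block, there is $Q\le MP$ with
$$I(Q)+\|P_m-Q\|_{\mathcal F}\le\gamma^2r_n .$$
Restoring the set $E_n^c$,
$$\|P_m-Q\|_n\le\gamma^2/T+Mb\tau_n+b\,r_n^{-1/2}P_m(H1_{E_n^c}). \tag{5.4}$$

The last term is handled by the usual truncation argument (de Acosta, 1983). Put $a_i=(i\log\log i)^{1/2}$ and $H_i=H(X_i)1\{2H(X_i)>r_i^{-1/2}\}$. Since $\sum_{16\le i\le N}a_i^{-1}\le Cr_N^{-1/2}$, we have $\sum_iEH_i/a_i\le CPH^2$. Kronecker's lemma gives $a_m^{-1}\sum_{16\le i\le m}H_i\to0$ a.s. For large $m$, the last term of (5.4) is at most $b$ times this quantity. Hence
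$$\|P_m-Q\|_m\le\gamma^3/T+o(1),\qquad I(Q)\le\gamma^3r_m .$$

Put $Q'=P+\gamma^{-4}(Q-P)$. Then $Q'\le MP$ and $I(Q')\le r_m/\gamma$. By Lemma 4(c), $Q'$ is within $o(1)$ of $\mathcal B_m$. By Lemma 4(a) with $a=8$, we have $\|Q-Q'\|_m\le C(1-\gamma^{-4})$, where $C$ depends on neither $T$ nor $\gamma$. Let $T\to\infty$ and $\gamma\downarrow1$ along sequences.

(ii) Fix a small $\varepsilon>0$ and put
$$Q_n'=(1-2\varepsilon)Q_n+2\varepsilon P(\cdot\mid E_n). \tag{5.5}$$
Since $I(P(\cdot\mid E_n))=o(r_n)$, we have $Q_n'\in\mathcal B_n(1-\varepsilon)$ for large $n$. Lemma 4(a) gives $\|Q_n'-Q_n\|_n\le C\varepsilon$. By Lemma 4(d), the symmetric events $\{\|P_n-Q_n'\|_n\le\varepsilon\}$ have probability tending to one under $Q_n'$. By Lemma 3 they occur infinitely often a.s. under $P$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.* Lemma 4(b) gives $\omega_n=O(t_n)$. Together with Theorem 1(i), it gives $\Delta(P_n)\le\omega_n+o(t_n)$ a.s. For the reverse inequality choose $Q_n\in\mathcal B_n$ with $\Delta(Q_n)\ge\omega_n-t_n/n$, and apply Theorem 1(ii) and Lemma 4(b). ∎

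*Proof of Theorem 3.* (i) As in Wong and Shen (1995), we work with brackets for square roots of likelihood ratios. Write $s=s_f$ and
$$\kappa(s)=2(1-Ps)=\|s-1\|^2+(1-Ps^2)\ge\|s-1\|^2 .$$
We must bound $P_n(2\log s)$.

*Step 1: removing zeros.* For $0<a<1$ put $\bar s=(1-a+as^2)^{1/2}$. Then $P\bar s^2\le1$ and $\log\bar s\ge a\log s$. The map $s\mapsto\bar s$ is increasing and 1-Lipschitz, and $|\bar s-1|\ge c|s-1|$. Hence $\kappa(\bar s)\ge c\kappa(s)$, and the bracketing condition passes to the $\bar s$. Since $a$ may be taken close to 1, it suffices to treat a class that is bounded below by a positive constant.

*Step 2: the bounded part.* Put $z=2\log\min(s,2)$. Then $|z|\le C|s-1|$ and $0\le2(s-1)-z\le C(s-1)^2$. Therefore
$$\kappa(s)\le K(z)\le C\kappa(s),\qquad Pz^2\le C\kappa(s).$$
The class of all $z$ satisfies A1 with $H=0$, and its fluctuation scale lies between $r_n$ and $Cr_n$. As $z$ is a nondecreasing Lipschitz function of $s$, A3(b) and Lemma 5 give A2. By Theorem 1(i), a.s. there are $Q_m$ with $I(Q_m)\le r_m$ and
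$$|P_mz-Q_mz|\le o(1)\{r_m+K(z)\}\quad\text{uniformly in }z. \tag{5.6}$$

*Step 3: cells.* Fix $\alpha\in(1/2,1)$, $\gamma>1$ and $\zeta\in(0,1)$. Let $n=2^k\le m<2n$ and $\delta_j^2=2^jr_n$. Shell 0 is the set where $K(z)\le\delta_0^2$. Shell $j\ge1$ is the set where $\delta_j^2/2<K(z)\le\delta_j^2$.

Divide each shell into cells such that, within a cell, all $s$ lie in one bracket of width $\zeta\delta_j$ and $K(z)$ varies by at most $\zeta\delta_j^2$. The number of cells per shell is bounded independently of $j$ and $k$.

In a given cell choose a member $s_0$, with bounded part $z_0$, and let $s^+$ be the upper end of the bracket. Put $y=z_0+2\log\max(s^+/2,1)$. For every $s$ in the cell,
$$2\log s\le y+(z-z_0). \tag{5.7}$$

We have $s_0^{2\alpha}\le(2\alpha-1)s_0^2+(2-2\alpha)s_0$, and
$$e^{\alpha y}-s_0^{2\alpha}\le\max(s^+,2)^{2\alpha}-\max(s_0,2)^{2\alpha}\le4|s^+-1|(s^+-s_0).$$
Since $\|s^+-1\|\le2\delta_j$, it follows that
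$$Pe^{\alpha y}\le1-(1-\alpha)\kappa(s_0)+8\zeta\delta_j^2 .$$

The mean-one martingale $\prod_{i\le m}\{e^{\alpha y(X_i)}/Pe^{\alpha y}\}$ ever exceeds $e^j(\log n)^\gamma$ with probability at most $e^{-j}(\log n)^{-\gamma}$. These bounds are summable over cells, $j$ and $k$. Also $j/m\le\delta_j^2/\log\log n$. Thus a.s., for large $k$ and all cells,
$$\alpha P_my\le\gamma r_m-(1-\alpha)\kappa(s_0)+\{8\zeta+o(1)\}\delta_j^2 . \tag{5.8}$$

*Step 4: conclusion.* Within a cell, $\|z-z_0\|\le C\zeta\delta_j$ and $|P(z-z_0)|\le\zeta\delta_j^2$. By (5.6) and (5.1), for any $L>0$,
$$P_m(z-z_0)\le\{L^{-1}+C_L\zeta+o(1)\}\delta_j^2 .$$
Moreover $\kappa(s_0)\ge c\kappa(s)-\zeta\delta_j^2$ and $\delta_j^2\le2r_m+C\kappa(s)$. Combining these bounds with (5.7) and (5.8),
$$\alpha P_m(2\log s)\le\gamma r_m-c(1-\alpha)\kappa(s)+\{L^{-1}+C_L\zeta+o(1)\}\{2r_m+C\kappa(s)\}.$$
Choose $\alpha$ and $\gamma$ close to 1, then $L$ large, then $\zeta$ small. This proves (i).

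(ii) The function $G(\eta)=1-P(f/f_*)^\eta$ is concave, and it is nonnegative for $0<\eta\le\eta(f)$. Hence, for finite $\eta\in[\eta_0,\eta(f)]$,
$$\tfrac12d(f)^2\le2G(\eta/2)\le(\eta/\eta_0)\,d(f)^2. \tag{5.9}$$

If $\eta_*=\eta_0$, the upper bound follows from (i). Otherwise take $\eta\in(\eta_0,\eta_*)$, and $\delta_0$ such that $\eta(f)>\eta$ whenever $d(f)<\delta_0$. By (i), only this subfamily contributes to $\Gamma_n$ for large $n$. The map $s\mapsto s^{\eta/\eta_0}$ is increasing and Lipschitz on bounded sets. With (5.9), this shows that the subfamily satisfies A3 with $\eta$ in place of $\eta_0$. Apply (i) again and let $\eta\uparrow\eta_*$.

For equality we may assume $\eta_*<\infty$, since $\Gamma_n\ge0$. For large $k$, let $f_k$ be the member $f_\delta$ with $\delta^2=1/k!$. Then $q_k=(f_k/f_*)^{\eta(f_k)}$ is the density with respect to $P$ of a probability measure $Q_k$, and the $q_k$ are uniformly bounded.

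On bounded sets, $\phi(y)$ is comparable to $(\sqrt y-1)^2$, and $y\log^2y\le C\phi(y)$. So (5.9) shows that $I(Q_k)$ is of exact order $1/k!$, and $Q_k\log^2q_k\le CI(Q_k)$.

Let $n_k$ be the largest $n$ with $(1-\varepsilon)r_n\ge I(Q_k)$. It is of exact order $k!\log k$, so it meets the conditions of Lemma 3. Under $Q_k$, the sum $\sum_{i\le n_k}\log q_k(X_i)$ has mean asymptotic to $(1-\varepsilon)\log\log n_k$ and variance $O(\log\log n_k)$. Hence the symmetric events
$$\{\Gamma_{n_k}\ge(1-2\varepsilon)\eta_*^{-1}\log\log n_k\}$$
have probability tending to one under $Q_k$. Apply Lemma 3 and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 4.* Put $\rho_n=r_n^{1/(2-\beta)}$. Then $r_n\rho_n^\beta=\rho_n^2$ and $Br_n/\rho_n\to0$. Since $\sigma^2(t)\le Ct^\beta$ for all $t>0$,
$$r_nPu^2\le Cr_n\{\rho_n+K(u)\}^\beta\le C\rho_n\{\rho_n+K(u)\},$$
and so $t_n=O(\rho_n)$. By Theorem 2 it suffices to find the limit of $\omega_n/\rho_n$, where $\omega_n=\sup_u\sup_{Q\in\mathcal B_n}Qu$. By (5.3) we may restrict to $K(u)\le A\rho_n$, for any large constant $A$. The estimates below are uniform over such $u$.

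Put $h=(r_n/\rho_n)u1_{E_n}$ and $y=(r_nPu^2)^{1/2}/\rho_n$. Then $y$ is bounded, and (5.2) gives
$$Ph=-r_nK(u)/\rho_n+o(r_n),\qquad Ph^2=r_ny^2+o(r_n).$$
By A1, $|h|\le Br_n/\rho_n+Cr_n^{1/2}H1_{E_n}$. So $h$ is bounded and
$$|h|^3\le2B(r_n/\rho_n)h^2+Cr_nH^2\min(1,r_n^{1/2}H).$$
Dominated convergence gives $P|h|^3=o(r_n)$.

Let $s=\sqrt2/(y+\varepsilon)$, and let $Q_s$ have density with respect to $P$ proportional to $e^{sh}1_{E_n}$. Expanding the exponential, with errors $o(r_n)$,
$$\log Pe^{sh}=sPh+\tfrac12s^2y^2r_n,\qquad Q_sh=Ph+sy^2r_n,\qquad I(Q_s)=\tfrac12s^2y^2r_n .$$
In particular $Q_s\in\mathcal B_n$ for large $n$. Conversely, every $Q\in\mathcal B_n$ satisfies $Qh\le(r_n+\log Pe^{sh})/s$. Since $\varepsilon>0$ is arbitrary,
$$\sup_{Q\in\mathcal B_n}Qu=(2r_nPu^2)^{1/2}-K(u)+o(\rho_n).$$
Taking the supremum over $u$,
$$\omega_n=\sup_{0<t\le A\rho_n}\{(2r_n)^{1/2}\sigma(t)-t\}+o(\rho_n)=\rho_n\Big[\sup_{0<x\le A}\{(2v)^{1/2}x^{\beta/2}-x\}+o(1)\Big].$$
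For large $A$ the last supremum is the stated constant. ∎

*Proof of Theorem 5.* If $\mathcal M_j$ is not tied with $\mathcal M_1$, then Theorem 1(i) and (5.3) give $\sup_{\mathcal U_j}P_nu\le-c$ eventually. Since $f_*\in\mathcal M_1$ and $c_n=o(n)$, we get $IC(j)>IC(1)$ eventually. If it is tied, let $\lambda_{nj}$ be the log-likelihood ratio of the pair. Then
$$\frac{IC(j)-IC(1)}{nt_{nj}}=D_{nj}-2\,\frac{\lambda_{nj}-n\omega_{nj}}{nt_{nj}},$$
and both claims follow from Theorem 2. ∎

*Proof of Theorem 6.* (i) Start from members of $\mathcal B_n$ at which $\Delta\ge\omega_n-t_n/n$, and modify them as in (5.5). For small $\varepsilon$, Lemma 4(b) shows that the resulting measures lie in $\mathcal B_n(1-\varepsilon)$ and satisfy $\Delta\ge\omega_n-\delta t_n$ for large $n$. Suppose a rule chose $\mathcal M_2$ with probability tending to one under these measures. By Lemma 3 it would choose $\mathcal M_2$ infinitely often with positive probability under $P$.

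(ii) The first claim follows from Theorem 2. Under $Q_n$, Lemma 4(b) and (d) give $\{\Delta(P_n)-\Delta(Q_n)\}/t_n\to0$ in probability, which proves the second. ∎

*Proof of Theorem 7.* Let $d_j$ be the Hellinger distance from $g$ to $\mathcal M_j$. Since $g\in\mathcal M_1$, Theorem 3(i) gives, a.s. for large $n$,
$$IC(j)-IC(1)\ge(p_j-p_1)c_n-2(1+\varepsilon)\log\log n+2cnd_j^2 .$$
For small $\varepsilon$ this is eventually positive for each $j\ne1$. For sharpness take Example (a) with $p=q$, $\mathcal M_1=\{f_0\}$ and $p_2-p_1=1$. There $\limsup\Gamma_n/\log\log n=1$ a.s. ∎
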